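# Subpolynomial Approximation of Temporal Separators in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Two nodes of a temporal graph can be separated optimally by a minimum cut computation if every temporal arc is paid for individually. The problem becomes $\mathcal{NP}$-hard once a single payment removes a node, or a connection between two nodes, at all times. To our knowledge, the general approximation guarantees available for these temporal separation problems are polynomial in the number of nodes or time steps.

We consider temporal graphs with $n$ nodes, $m$ temporal arcs, nonnegative removal costs, and unrestricted waiting. We show that both problems can be approximated within $n^{O(\log\log\log n/\log\log n)}$ by a deterministic algorithm with quasi-polynomial running time $m^{O(\log^3 m)}$. For every fixed $\eta\in(0,1)$, the same algorithm achieves the ratio $(\log m)^{O(1/\eta)}$ in time $2^{O(m^\eta\log^3 m)}$. Under the Exponential Time Hypothesis, no superpolylogarithmic approximation gap is therefore $\mathcal{NP}$-hard.

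The subpolynomial guarantee extends to the continuous-time separation problem of Boeckmann, Thielen, and Wittmann when all times are polynomially bounded integers. With an additional factor $1+\log L$, it also holds for minimum length-bounded cuts with integer lengths and length bound $L$.

**2012 ACM Subject Classification** Theory of computation → Approximation algorithms analysis; Mathematics of computing → Paths and connectivity problems

**Keywords and phrases** Temporal Graphs, Temporal Separators, Interdiction Problems, Length-Bounded Cuts, Sherali–Adams Hierarchy

## 1 Introduction

In a timetable, a connection can only be used at certain times, and a journey must use its connections in chronological order. Such networks are modeled by *temporal graphs*. A basic measure of their vulnerability is the cost of destroying all journeys from a node $s$ to a node $t$.

The difficulty of computing this cost depends on what can be removed. If single departures are canceled, a minimum cut in the time-expanded graph gives the answer. Boeckmann, Thielen, and Wittmann [5] use this to solve the earliest arrival and latest start interdiction problems in polynomial time. Closing a station or a track, however, cancels many departures at once. Separation is then $\mathcal{NP}$-hard, as shown in [12] for nodes and in [5] for arcs that are available during an interval.

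This paper studies the approximability of the hard case. We obtain a subpolynomial ratio in quasi-polynomial time, without any assumption on the structure of the graph.

### 1.1 Previous Work

We review temporal separation first, then length-bounded cuts, and finally the techniques on which our algorithm builds.

Berman [4] proves a version of Menger's theorem for temporal arcs. Kempe, Kleinberg, and Kumar [12] study its failure for nodes and show that finding a minimum temporal node separator is $\mathcal{NP}$-hard. The parameterized complexity of this problem and its restrictions to graph classes are investigated in [7, 20]. A ratio of $n$ is easy to obtain, and Harutyunyan, Koupayi, and Pankratov [9] achieve a ratio equal to the number of time steps. We are not aware of an earlier subpolynomial guarantee, even in quasi-polynomial time.

Two neighboring problems are hard to approximate within almost polynomial factors. In the label cut problem, one payment removes an arbitrary prescribed set of arcs [19]. In temporal separation with deadlines, only paths of bounded duration have to be destroyed [6].

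Temporal separation generalizes the *length-bounded cut problem*, which is the minimum cost version of static shortest path interdiction. Baier et al. [2] give an $O(n^{2/3})$-approximation for unit lengths and costs and show that the natural linear program has a gap of the same order. Lee [13] rules out constant ratios under the Unique Games Conjecture, a proof of which has recently been announced [15].

Our algorithm rounds a relaxation from the Sherali–Adams hierarchy [18] and combines several known ideas. Removing correlations by conditioning goes back to Barak, Raghavendra, and Steurer [3], and we use the entropy argument of Raghavendra and Tan [16]. Our clustering is a form of region growing [8, 14], with widths that depend on the volume in the spirit of Seymour [17]. Combining enumeration with decomposition is the idea behind the subexponential algorithm for unique games [1]. We also use that monotone two-variable constraints are preserved by taking minima and maxima of solutions (see, e.g., [10]).

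### 1.2 Our Contribution

We consider a common generalization of node and connection removal, in which one payment removes a *bundle* of temporal arcs with the same start node. For every integer $K\ge4$, we obtain the approximation ratio
$$(\log K)^{O(1+\log n/\log K)}\qquad\text{in time}\qquad m^{O(K\log^2m)}$$
(Theorem 11). The ratio does not depend on the number of time steps. Section 4 derives consequences for continuous-time graphs, length-bounded cuts, interdiction with an enlarged budget, and the limits of $\mathcal{NP}$-hardness.

The natural linear program cannot give such a result. Take a path with $2k$ links. On each link, place a bundle of cost one with traversal time $0$ and start times $0,\dots,k$. Add unremovable arcs with traversal time $1$ and start times $0,\dots,k-1$. Every journey along the whole path uses at least $k$ bundles, so a fractional solution of cost $2$ exists. Separation, however, costs $k+1$.

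Our algorithm instead treats the arrival time at each node as a random variable. It conditions on a few events until no uncertain event nearly coincides with events at many other nodes. The instance then splits into small clusters, which are solved recursively. Although a bundle may appear in many clusters, its total contribution can be bounded because the events "node $v$ has been reached by time $\tau$" are nested. This property is missing in the label cut problem.

## 2 Problem Definition

We follow the notation of [5]. A *temporal graph* $G=(V,R)$ has $n$ nodes and $m\ge2$ temporal arcs. An arc $r$ leads from $\alpha(r)$ to $\omega(r)$, starts at time $\tau(r)$, and has traversal time $\lambda(r)\ge0$. In a *temporal path*, every arc starts at the end node of its predecessor, no earlier than the predecessor arrives. We assume that there are no isolated nodes, so $n\le2m$.

A *bundle* $b$ is a nonempty set of temporal arcs with a common start node $\alpha(b)$.

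▶ **Definition 1.** *The* temporal bundle separation problem *(T-SEP) is the following.*

> INSTANCE: A temporal graph $G$, nodes $s\ne t$, a family $\mathcal B$ of disjoint bundles, and costs $c:\mathcal B\to\mathbb Q_{\ge0}$
>
> TASK: Find a set $S\subseteq\mathcal B$ of minimum cost such that every temporal $s$-$t$-path uses an arc from a bundle in $S$.

Arcs that lie in no bundle are called *permanent*. We assume that $S=\mathcal B$ is feasible.

The *temporal node separator problem* is the special case in which the outgoing arcs of each node $v\notin\{s,t\}$ form a bundle. This covers undirected temporal graphs, where each edge is replaced by two arcs. It also covers strict and non-strict paths, which correspond to traversal times $1$ and $0$. To remove connections, one bundles all arcs with the same start and end node.

Let $T$ be the set of all start and arrival times of arcs, so $|T|\le2m$. The elements of $V\times T$ are called *points*. The *time-expanded graph* on these points has a waiting arc from $(v,\tau)$ to $(v,\tau')$ for all $v$ and all consecutive times $\tau<\tau'$. For each $r\in R$, it also has an arc from $(\alpha(r),\tau(r))$ to $(\omega(r),\tau(r)+\lambda(r))$.

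A set $S\subseteq\mathcal B$ *hits* a walk in this graph if the walk uses an arc from a bundle in $S$. Thus, $S$ is feasible exactly if it hits all walks from $(s,\min T)$ to $(t,\max T)$.

Throughout, $\log$ denotes the binary logarithm. Running times omit a factor that is polynomial in the encoding length of the input numbers.

## 3 The Approximation Algorithm

We first introduce the relaxation and the subproblems that occur in the recursion. Sections 3.2–3.4 describe three operations on them, which are combined in Section 3.5. We fix an integer $K\ge4$ and set
$$\varepsilon:=1/\log K,\qquad q:=\lceil500K\log(2m+1)\rceil,\qquad \ell:=\lceil9\ln(8K)\rceil .$$

### 3.1 Pseudo-Distributions and Subproblems

Each node $v$ has a variable $A_v\in T\cup\{\infty\}$, which represents the time at which $v$ is reached. Each bundle $b$ has a variable $Y_b\in\{0,1\}$, which represents its removal. Every arc $r$ imposes the following *arc constraint* on at most three variables:

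> If $A_{\alpha(r)}\le\tau(r)$ and $A_{\omega(r)}>\tau(r)+\lambda(r)$, then $r$ lies in a bundle $b$ with $Y_b=1$.

▶ **Definition 2.** *A* pseudo-distribution $\mu$ of degree $d\ge3$ *assigns to every set $I$ of at most $d$ variables a probability distribution $\mu_I$ on the assignments to $I$ such that*

- *all arc constraints whose variables lie in $I$ hold with probability one, and*
- *$\mu_J$ is the marginal of $\mu_I$ whenever $J\subseteq I$.*

An event $E$ that involves at most $d$ variables thus has a well-defined probability $\mu(E)$. Suppose that $E$ involves only $A_v$ and has positive probability. Conditioning each $\mu_{I\cup\{A_v\}}$ on $E$ then gives a pseudo-distribution $\mu|E$ of degree $d-1$, provided that $d\ge4$.

For a point $w=(v,\tau)$, let $X_w$ be the event $A_v\le\tau$. We write
$$p(w):=\mu(X_w),\qquad\delta(w,w'):=\mu(X_w\wedge\neg X_{w'}),\qquad x(b):=\mu(Y_b=1).$$
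For a pseudo-distribution $\mu'$, these quantities are denoted by $p'$, $\delta'$, and $x'$. Note that
$$p(w)-p(w')=\delta(w,w')-\delta(w',w).\tag{1}$$
Together with the arc constraints, this gives the following.

▶ **Observation 3.** *The value of $p$ does not decrease along waiting arcs and permanent arcs. Along an arc from a bundle $b$, it decreases by at most $x(b)$.*

For $W\subseteq V$, a *$W$-walk* is a walk in the time-expanded graph all of whose points, except possibly the last, lie in $W\times T$. The *drop* of a walk from $w$ to $w'$ is $p(w)-p(w')$.

▶ **Definition 4.** *A* subproblem *is a triple $(W,\mu,\gamma)$ consisting of a set $W\subseteq V$, a pseudo-distribution $\mu$, and a number $\gamma\in(0,1]$. A set of bundles* solves *it if it hits every $W$-walk with drop at least $\gamma$. We define*
$$y(v):=1+\sum_{b:\,\alpha(b)=v}c(b)x(b),\qquad \operatorname{val}(W,\mu):=\sum_{v\in W}y(v),$$
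$$\Phi(W,\mu,\gamma):=\gamma^{-5}\operatorname{val}(W,\mu)^{1+\varepsilon}.$$

A subproblem with $W=\emptyset$ is solved by the empty set. We also use the set of *heavy* bundles
$$\operatorname{Hv}(W,\mu):=\{b:\alpha(b)\in W,\ x(b)\ge0.01\}.$$
Its cost is at most $100\operatorname{val}(W,\mu)$. On a $W$-walk that it does not hit, $p$ decreases by less than $0.01$ per arc.

### 3.2 Sharpening

The first operation turns a small drop into a drop from almost one to almost zero.

▶ **Lemma 5.** *Given $\mu$ and $\gamma\in(0,1]$, one can construct at most $2/\gamma$ pseudo-distributions $\mu'$ of the same degree as $\mu$ with the following properties.*

1. *Each of them satisfies $x'(b)\le401\gamma^{-2}x(b)$ for all bundles $b$.*
2. *If $p(w)-p(w')\ge\gamma$, then one of them satisfies $p'(w)\ge0.99$ and $p'(w')\le0.01$.*

**Proof.** Let $k:=\lceil400/\gamma^2\rceil$. We construct one pseudo-distribution for each multiple $\theta$ of $\gamma/2$ in $(0,1)$. To define $\mu'_I$, draw $k$ independent assignments from $\mu_I$. Give $A_v$ the $\lceil\theta k\rceil$-th smallest of its $k$ values, and give $Y_b$ the largest of its $k$ values. This rule treats each variable separately, so the marginals are consistent.

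Suppose that the resulting assignment has $A_{\alpha(r)}\le\tau(r)$ and $A_{\omega(r)}>\tau(r)+\lambda(r)$. At least $\lceil\theta k\rceil$ of the draws satisfy the first inequality, and fewer than $\lceil\theta k\rceil$ violate the second. Hence, some draw satisfies both. If $I$ contains the variables of the constraint of $r$, then $r$ lies in a bundle $b$ with $Y_b=1$ in this draw. The arc constraints are therefore preserved. Property 1 follows from the union bound.

For Property 2, choose $\theta$ with $p(w')+\gamma/4\le\theta\le p(w)-\gamma/4$. The event $X_w$ holds in the new assignment exactly if it holds in at least $\theta k$ draws, and likewise for $w'$. By Chebyshev's inequality, the relative frequency of an event deviates from its probability by $\gamma/4$ or more with probability at most $4/(k\gamma^2)\le0.01$. ◀

### 3.3 Removing Correlations

The second operation establishes the following property, which will make the clusters small.

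▶ **Definition 6.** *A node $v$ is* close *to a point $a$ if some point $w=(v,\tau)$ satisfies $\delta(a,w)+\delta(w,a)\le0.2$. A pseudo-distribution is* scattered on $W$ *if, for every $a\in W\times T$ with $0.5\le p(a)\le0.6$, at most $|W|/K$ nodes of $W$ are close to $a$.*

▶ **Lemma 7.** *Let $W\ne\emptyset$, and let $\mu$ have degree $d\ge q+3$. One can construct a random pseudo-distribution $\mu'$ of degree $d-q$ with at most $2^q$ possible values such that*

1. *$\mathbb E[\mu'_I]=\mu_I$ for all sets $I$ of at most $d-q$ variables, and*
2. *$\mu'$ is scattered on $W$ with probability at least $0.99$.*

**Proof.** We start with $\mu$ and perform the following step at most $q$ times. If the current pseudo-distribution is scattered on $W$, we stop. Otherwise, we take the first point $a$, in a fixed order, that violates Definition 6. We then condition on $X_a$ or on $\neg X_a$, each with its current probability. Property 1 is the law of total probability.

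For Property 2, we track the sum of entropies $\sum_{v\in W}H(A_v)$. It is nonnegative and initially at most $|W|\log(2m+1)$. One step decreases its expectation by the sum over $v\in W$ of the mutual information between $A_v$ and $X_a$.

Let $v$ be close to $a$, with witness $w=(v,\tau)$, and let $h_2$ be the binary entropy function. The event $X_w$ is determined by $A_v$ and disagrees with $X_a$ with probability at most $0.2$. By Fano's inequality, the mutual information between $A_v$ and $X_a$ is at least
$$H(X_a)-H(X_a\mid X_w)\ge h_2(0.6)-h_2(0.2)>1/5 .$$
This calculation involves at most two variables, so it takes place in a genuine probability distribution.

Each step thus decreases the expected sum by at least $|W|/(5K)$. The expected number of steps is at most $5K\log(2m+1)\le q/100$. By Markov's inequality, all $q$ steps are performed with probability at most $0.01$. ◀

A single outcome of this process need not preserve the drop of every walk. The next lemma shows that a few outcomes and one smaller subproblem suffice.

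▶ **Lemma 8.** *In the setting of Lemma 7, one can construct a set $W_0\subseteq W$ with $|W_0|\le|W|/K$ and a family $\mathcal M$ of at most $\ell$ pseudo-distributions of degree $d-q$ with the following properties.*

1. *All $\mu'\in\mathcal M$ are scattered on $W$, and $\sum_{\mu'\in\mathcal M}\operatorname{val}(W,\mu')\le2\ell\operatorname{val}(W,\mu)$.*
2. *Suppose that $S\supseteq\operatorname{Hv}(W,\mu)$ solves $(W_0,\mu,1/20)$ and, for every $\mu'\in\mathcal M$, hits all $W$-walks from a point with $p'>0.6$ to a point with $p'<0.4$. Then $S$ hits all $W$-walks from a point with $p\ge0.99$ to a point with $p\le0.01$.*

**Proof.** Call a point *high* if $p\ge0.9$ and *low* if $p\le0.1$. An outcome $\mu'$ of Lemma 7 is *correct* for a high point $w$ if it is scattered on $W$ and $p'(w)>0.6$. It is correct for a low point $w$ if it is scattered on $W$ and $p'(w)<0.4$. By Markov's inequality, an outcome is incorrect for a given high or low point with probability at most $0.25+0.01$.

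Draw $\ell$ independent outcomes. Let $W_0$ consist of the nodes of $W$ that have a high or low point for which at least half of the outcomes are incorrect. By Hoeffding's inequality, this happens for a fixed point with probability at most
$$\exp(-2\cdot0.24^2\,\ell)\le\exp(-\ell/9)\le1/(8K).$$
Since $p'$ is nondecreasing in time, only the earliest high point and the latest low point of a node need to be considered. Hence, $\mathbb E|W_0|\le|W|/(4K)$.

By Markov's inequality, the bound on $|W_0|$ fails with probability at most $1/4$. The values $\operatorname{val}(W,\mu')$ of the outcomes sum to more than $2\ell\operatorname{val}(W,\mu)$ with probability at most $1/2$. Some $\ell$-tuple of outcomes therefore satisfies both bounds, and we find it by enumeration. Its scattered members form $\mathcal M$.

To prove Property 2, suppose that a $W$-walk $P$ from a point with $p\ge0.99$ to a point with $p\le0.01$ is not hit by $S$. The part of $P$ up to its first point that is not high has drop greater than $0.09$. It is therefore not a $W_0$-walk, so it contains a high point $w$ of a node in $W\setminus W_0$.

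Next, consider the longest final part of $P$ that consists of low points. Since $S$ contains the heavy bundles, this part starts at a point with $p>0.09$. Its drop exceeds $0.08$, so it contains a low point $w'$ of a node in $W\setminus W_0$. The point $w'$ comes after $w$ on $P$.

More than half of the outcomes are correct for $w$, and the same holds for $w'$. Some $\mu'\in\mathcal M$ thus has $p'(w)>0.6$ and $p'(w')<0.4$. Then $S$ hits the part of $P$ from $w$ to $w'$, a contradiction. ◀

### 3.4 Clustering

The third operation replaces a scattered pseudo-distribution by subproblems on few nodes.

▶ **Lemma 9.** *Let $W\ne\emptyset$, and let $\mu$ be scattered on $W$ and of degree $d\ge4$. One can construct at most $n|T|$ subproblems $(W',\mu',\gamma')$, each with $W'\subseteq W$ and with $\mu'$ of degree $d-1$, such that the following holds.*

1. *Each of them satisfies $|W'|\le|W|/K$.*
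2. *Their values of $\Phi$ sum to $O(\varepsilon^{-14})\cdot\operatorname{val}(W,\mu)^{1+\varepsilon}$.*
3. *If $S\supseteq\operatorname{Hv}(W,\mu)$ solves all of them, then $S$ hits all $W$-walks from a point with $p>0.6$ to a point with $p<0.4$.*

**Proof.** Let $M:=\operatorname{val}(W,\mu)$. We give each point $(v,\tau)\in W\times T$ the mass
$$\nu(v,\tau):=y(v)\cdot\mu(A_v=\tau).$$
The total mass is at most $M$. For $i\ge0$, we define
$$\rho_i:=\frac1{20}+\frac1{20(i+1)},\qquad\gamma_i:=\frac1{40(i+1)(i+2)},$$
so that $1/20<\rho_i\le1/10$ and $\rho_i=\rho_{i+1}+2\gamma_i$.

*Construction.* Initially, let $U:=\{w\in W\times T:p(w)\le0.6\}$. While $U$ contains a point with $p\ge0.5$, we do the following.

- Choose $a\in U$ with maximum $p(a)$, and write $U(\rho):=\{w\in U:\delta(a,w)\le\rho\}$.
- Let $i\ge0$ be the smallest index with $\nu(U(\rho_{i+1}))\ge2^{-(i+1)}M$.
- Let $W'$ be the set of nodes that have a point in $U(\rho_{i+1}+\gamma_i)$, and output the subproblem $(W',\mu|X_a,\gamma_i)$.
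- Remove the *core* $C:=U(\rho_{i+1})$, which contains $a$, from $U$.

Throughout, if $(v,\tau)\in U$, then all earlier points of $v$ lie in $U$. This holds initially because $p$ is nondecreasing in time. It is preserved because $\delta(a,\cdot)$ is nonincreasing in time.

The analysis rests on the following claim.

> (∗) Let $\rho\ge0$ and $\gamma>0$ with $\rho+\gamma\le0.1$. If a node $v$ has a point in $U(\rho)$, then its points in $U(\rho+\gamma)$ have total mass at least $\gamma\,y(v)$.

Let $w=(v,\tau)\in U(\rho)$. By (1), we have $p(w)\ge p(a)-\rho\ge0.4>\gamma$. Let $\tau'\in T$ be the earliest time with $p(v,\tau')>p(w)-\gamma$. Then $\tau'\le\tau$ and $\mu(A_v<\tau')\le p(w)-\gamma$. The points of $v$ with times in $[\tau',\tau]$ thus have mass at least $\gamma\,y(v)$. Each such point $w''$ lies in $U$. Since $X_{w''}$ implies $X_w$, it satisfies
$$\delta(a,w'')\le\delta(a,w)+p(w)-p(w'')\le\rho+\gamma .$$
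This proves (∗). Applying it to the node of $a$ with $\rho=0$ and $\gamma=1/20$ gives $\nu(U(1/20))\ge1/20$. In particular, the index $i$ exists and is at most $\log(20M)$.

*Property 1.* Let $w\in U(0.1)$. The choice of $a$ gives $p(w)\le p(a)$, so (1) yields $\delta(w,a)\le\delta(a,w)\le0.1$. All nodes of $W'$ are therefore close to $a$. Since $\mu$ is scattered, $|W'|\le|W|/K$.

*Property 2.* The choice of $i$ gives
$$\nu(U(\rho_i))\le2^{-i}M\le2\nu(C).$$
Conditioning on $X_a$ at most doubles any probability. Using (∗) with $\rho=\rho_{i+1}+\gamma_i$ and $\gamma=\gamma_i$, we obtain
$$\operatorname{val}(W',\mu|X_a)\le2\operatorname{val}(W',\mu)\le\frac{2\nu(U(\rho_i))}{\gamma_i}\le\frac{2\cdot2^{-i}M}{\gamma_i}.$$
As $\varepsilon\le1$, it follows that
$$\Phi(W',\mu|X_a,\gamma_i)\le4\gamma_i^{-7}(2^{-i}M)^{1+\varepsilon}\le8\gamma_i^{-7}2^{-\varepsilon i}M^\varepsilon\nu(C).$$
The factor $\gamma_i^{-7}$ is a polynomial of degree $14$ in $i$, so $\gamma_i^{-7}2^{-\varepsilon i}=O(\varepsilon^{-14})$ uniformly in $i$. The cores are disjoint and have total mass at most $M$. Summing over them proves the bound.

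*Property 3.* Suppose that a $W$-walk from a point with $p>0.6$ to a point $z$ with $p(z)<0.4$ is not hit by $S$. Let $P$ be its part strictly after the last point with $p>0.6$. All points of $P$ except possibly the last lie in the initial set $U$. Since $S$ contains the heavy bundles, the first point of $P$ has $p>0.5$. It thus differs from $z$ and is eventually removed from $U$.

Consider the first iteration whose core contains a point $w$ that occurs on $P$ before its end. At the start of this iteration, all points before the end of $P$ are still in $U$. By (1), we have $\delta(a,z)\ge p(a)-p(z)>0.1$. Hence, there is a first point $w'$ after $w$ on $P$ with $\delta(a,w')>\rho_{i+1}+\gamma_i$.

The part of $P$ from $w$ to $w'$ is a $W'$-walk. Under $\mu'=\mu|X_a$, we have $p'(\cdot)=1-\delta(a,\cdot)/p(a)$, so its drop is
$$\frac{\delta(a,w')-\delta(a,w)}{p(a)}>\gamma_i .$$
It is therefore hit by $S$, a contradiction. ◀

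### 3.5 The Recursion

Together, the three operations reduce the number of nodes by a factor $K$ at a loss that is polylogarithmic in $K$.

▶ **Proposition 10.** *There is a number $\Lambda\ge1$ with $\Lambda=O(\log^{16}K)$ for which the following holds. Let $(W,\mu,\gamma)$ be a subproblem with $W\ne\emptyset$ and degree $d\ge q+4$. One can construct a set $S_0\subseteq\mathcal B$ and subproblems $(W_j,\mu_j,\gamma'_j)$ of degree at least $d-q-1$ such that*

1. *$|W_j|\le|W|/K$ for all $j$,*
2. *the union of $S_0$ with arbitrary solutions of the new subproblems solves $(W,\mu,\gamma)$, and*
3. *$c(S_0)+\sum_j\Phi(W_j,\mu_j,\gamma'_j)\le\Lambda\,\Phi(W,\mu,\gamma)$.*

**Proof.** For each pseudo-distribution $\hat\mu$ obtained from Lemma 5, we proceed as follows.

- Apply Lemma 8 to $W$ and $\hat\mu$ to obtain $W_0$ and $\mathcal M$. Add $\operatorname{Hv}(W,\hat\mu)$ to $S_0$ and output $(W_0,\hat\mu,1/20)$.
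- For each $\mu'\in\mathcal M$, add $\operatorname{Hv}(W,\mu')$ to $S_0$ and output the subproblems that Lemma 9 constructs from $W$ and $\mu'$.

Property 1 is immediate. Property 2 follows by applying the last statements of Lemmas 9, 8, and 5, in this order.

For Property 3, fix $\hat\mu$ and let $\hat M:=\operatorname{val}(W,\hat\mu)\ge1$. Its contribution to the left-hand side is at most
$$100\hat M+20^5\hat M^{1+\varepsilon}+100\cdot2\ell\hat M+O(\varepsilon^{-14})(2\ell\hat M)^{1+\varepsilon}=O(\log^{16}K)\cdot\hat M^{1+\varepsilon}.$$
Lemma 5 gives $\hat M\le401\gamma^{-2}\operatorname{val}(W,\mu)$ and hence $\hat M^{1+\varepsilon}\le401^2\gamma^{-4}\operatorname{val}(W,\mu)^{1+\varepsilon}$. Summing over the at most $2/\gamma$ choices of $\hat\mu$ completes the proof. ◀

We can now prove the main theorem.

▶ **Theorem 11.** *For every integer $K\ge4$, T-SEP can be approximated deterministically within $(\log K)^{O(1+\log n/\log K)}$ in time $m^{O(K\log^2m)}$. The hidden constants are absolute.*

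**Proof.** If $m<K$, we enumerate all sets of bundles. Otherwise, let
$$h:=1+\lfloor\log n/\log K\rfloor,\qquad d:=3+h(q+1)=O(K\log^2m).$$
We minimize $\sum_bc(b)x(b)$ over all pseudo-distributions of degree $d$ under which $A_s=\min T$ and $A_t=\infty$ hold with probability one. This is a linear program of size $m^{O(d)}$. Let $\mu$ be an optimal solution and $z$ its value.

Every feasible set $S$ gives an assignment that satisfies all constraints. Here, $Y$ is the indicator of $S$, and $A_v$ is the earliest time at which $v$ is reachable from $(s,\min T)$ after the removal of $S$. Thus, $z$ is at most the optimal cost. If $z=0$, the bundles with $x(b)>0$ have cost zero and form a feasible set by Observation 3. Otherwise, we scale the costs so that $z=n$, which gives $\operatorname{val}(V,\mu)=2n$.

Every walk from $(s,\min T)$ to $(t,\max T)$ has drop one. It therefore suffices to solve $(V,\mu,1)$, which we do by applying Proposition 10 recursively. Since $n<K^h$, all node sets are empty after $h$ levels, and the degree $d$ suffices for these levels. By induction on the number of levels, the solution has cost at most
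$$\Lambda^h\,\Phi(V,\mu,1)=\Lambda^h(2n)^{1+\varepsilon}\le\Lambda^h\,2^{h+2}z .$$
This is the claimed ratio.

It remains to bound the running time. Every subproblem satisfies $\Phi\le\Lambda^h(2n)^2=m^{O(1)}$. A nonempty subproblem has $\operatorname{val}\ge1$ and therefore $1/\gamma=m^{O(1)}$. Each call thus creates $m^{O(1)}$ subproblems, and there are $m^{O(\log m)}$ calls in total.

A pseudo-distribution is stored as a table of size $m^{O(d)}$. In Lemma 5, we need the joint distribution of at most $d$ order statistics of $k=m^{O(1)}$ draws. For each vector of thresholds, we process the draws one by one and record for each variable how many values lie at or below its threshold. This dynamic program has $(k+1)^d$ states. It yields the joint distribution function, from which the table follows by inclusion–exclusion. The enumeration in Lemma 8 covers at most $2^{q\ell}=m^{O(K\log K)}$ tuples, and Lemma 9 needs polynomially many table operations.

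Finally, we keep a common denominator for each table. Its encoding length grows by a factor $m^{O(1)}$ per level. The total time is therefore $m^{O(K\log^2m)}$. ◀

Three choices of $K$ are of particular interest.

▶ **Corollary 12.** *Let $\eta\in(0,1)$ be fixed. T-SEP, and in particular the temporal node separator problem, can be approximated*

1. *within $O(n^\eta)$ in time $m^{O(\log^2m)}$,*
2. *within $n^{O(\log\log\log n/\log\log n)}$ in time $m^{O(\log^3m)}$, and*
3. *within $(\log m)^{O(1/\eta)}$ in time $2^{O(m^\eta\log^3m)}$.*

**Proof.** Choose $K$ as a sufficiently large constant, as $\max\{4,\lceil\log n\rceil\}$, and as $\max\{4,\lceil m^\eta\rceil\}$, respectively. ◀

## 4 Extensions

We now apply the algorithm to related problems. Let $\Gamma(n)=n^{o(1)}$ denote the ratio in the second part of Corollary 12, taken to be nondecreasing in $n$.

### 4.1 Arcs with Availability Intervals

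In the continuous-time model of [5], an arc can be entered at any time in a closed interval, and removing the arc removes it for the whole interval. Separation in this model is strongly $\mathcal{NP}$-hard [5, Theorem 18]. The earliest arrival and latest start interdiction problems ask for arcs of cost at most $B$ whose removal maximizes the earliest arrival time or minimizes the latest start time of an $s$-$t$-path.

▶ **Theorem 13.** *Consider continuous-time temporal graphs whose interval endpoints and traversal times are integers of polynomially bounded absolute value. In quasi-polynomial time, one can compute*

1. *a set of arcs that separates $s$ from $t$ and costs at most $\Gamma(n)$ times the minimum, and*
2. *for earliest arrival or latest start interdiction, a set of arcs of cost at most $\Gamma(n)B$ whose objective value is at least as good as the optimum for budget $B$.*

**Proof.** A temporal path remains valid if all its entry times are rounded down, and also if they are all rounded up. Restricting to integer entry times therefore changes neither reachability nor the two objectives. We replace each arc by a bundle with one temporal arc for each integer in its interval. This gives an instance of T-SEP of polynomial size on the same nodes, which proves the first statement.

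Achieving an earliest arrival time of at least $\theta$ is the same as separating $s$ from $t$ in the subgraph of temporal arcs that arrive before $\theta$. Achieving a latest start time of at most $\theta$ corresponds in the same way to the arcs that start after $\theta$. We run the algorithm for each of the polynomially many attainable targets $\theta$, including the infinite one. Among the outputs of cost at most $\Gamma(n)B$, we return one with the best objective value. The output for the optimal target is among them. ◀

### 4.2 Length-Bounded Cuts

An instance of the length-bounded cut problem consists of a static directed graph with nonnegative integer lengths $\lambda$, nodes $s\ne t$, removal costs, and a positive integer $L$. Some arcs may be declared permanent. The task is to remove arcs of minimum cost so that the distance from $s$ to $t$ becomes at least $L$. Here, the numbers may be encoded in binary.

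▶ **Theorem 14.** *The length-bounded cut problem can be approximated within $\Gamma(n)(1+\log L)$ in quasi-polynomial time.*

**Proof.** We remove arcs in rounds. Suppose that the current $s$-$t$-distance is $L-g$ with $g>0$. We discard the nodes that are not reachable from $s$ and define
$$\lambda'(r):=\lambda(r)+\operatorname{dist}(s,\alpha(r))-\operatorname{dist}(s,\omega(r))\ge0,\qquad\lambda''(r):=\lceil2n\lambda'(r)/g\rceil .$$
The $\lambda'$-length of every $s$-$t$-path is its $\lambda$-length minus $L-g$.

We replace each arc $r$ by temporal arcs with traversal time $\lambda''(r)$, one for every integer start time $\tau\ge0$ with $\tau+\lambda''(r)<2n$. They form a bundle of cost $c(r)$ unless $r$ is permanent. Separating $s$ from $t$ in this temporal graph means destroying all $s$-$t$-paths of $\lambda''$-length less than $2n$.

An optimal length-bounded cut leaves only $s$-$t$-paths of $\lambda'$-length at least $g$, and hence of $\lambda''$-length at least $2n$. Corollary 12 therefore finds a separating set whose cost is at most $\Gamma(n)$ times the optimum.

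After this set has been removed, every simple $s$-$t$-path has $\lambda''$-length at least $2n$. Such a path has fewer than $n$ arcs, so its $\lambda'$-length exceeds $g/2$. Each round thus reduces the integer $g$ to less than $g/2$, and at most $1+\log L$ rounds are needed. ◀

For undirected graphs, replacing each edge by two arcs loses at most another factor $2$.

Theorem 14 also applies to static shortest path interdiction with budget $B$. Let $L_{\max}:=1+\sum_r\lambda(r)$, so that a distance of at least $L_{\max}$ is infinite. Call a target $L\le L_{\max}$ *successful* if the algorithm returns a cut of cost at most $\Gamma(n)(1+\log L_{\max})B$. Every target that is attainable with budget $B$ is successful. Binary search on $\{0,\dots,L_{\max}\}$, where $0$ counts as successful, finds a successful target that equals $L_{\max}$ or has an unsuccessful successor. The corresponding cut achieves at least the optimal distance for budget $B$.

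### 4.3 Limits of Hardness Results

The Exponential Time Hypothesis [11] implies that 3SAT formulas of length $N$ cannot be decided in time $2^{o(N)}$. Under this hypothesis, our algorithm restricts what reductions can prove.

▶ **Corollary 15.** *Assume the Exponential Time Hypothesis, and let $g(m)=(\log m)^{\omega(1)}$. Distinguishing instances of T-SEP with optimal cost at most $B$ from those with optimal cost greater than $g(m)B$ is not $\mathcal{NP}$-hard under polynomial-time many-one reductions.*

**Proof.** Such a reduction would map a formula of length $N$ to an instance with $m\le N^C$ arcs, for some constant $C\ge1$. We apply the third part of Corollary 12 with $\eta=1/(2C)$. Its ratio is below $g(m)$ for all sufficiently large $m$, and instances with bounded $m$ can be solved by enumeration. This decides the formula in time $2^{O(\sqrt N\log^3N)}$. ◀

## 5 Conclusion

We have shown that temporal node separators, and more generally bundle separators, admit subpolynomial approximation ratios in quasi-polynomial time and polylogarithmic ratios in subexponential time. The proof also shows that polylogarithmically many levels of the Sherali–Adams hierarchy reduce the gap of the natural linear program from $\Omega(n)$ to $n^{o(1)}$.

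The main open question is whether a ratio of $n^\eta$ can be achieved in polynomial time for every $\eta>0$. Our interdiction results exceed the budget, so they do not answer the question recalled in [5] of approximating static shortest path interdiction within the budget. It would also be interesting to handle availability intervals with exponentially large endpoints.
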